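# Language Learning With Two Reliable Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gold-style identification of an arbitrary indexed family of languages uses a correct label for every string. We show that two reliable labels suffice if the other data are merely correct in the limit, string by string. The two examples, one positive and one negative, are chosen for the target, and they keep working when any other true examples are added. Two examples also suffice for every uniformly computable family of functions.

We then consider all sources, adversarial or stochastic, whose possible report distributions for a string depend only on its membership in the language. Here reports on different strings may be dependent, and learners need not be computable. The number of reliable examples needed to identify every countable class is always 0, 1, 2 or unbounded, and we determine when each value occurs. Finally, we settle the problems of Baliga, Case and Jain on exchanging anomalies for negative examples.

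## 1 Introduction

In Gold's theory of language learning [13], every indexed family of recursive languages can be identified in the limit from an informant, which labels every string correctly. Weaker data destroy this result. Positive data do not suffice even for the regular languages [1, 13]. An informant that may err finitely often about each string supports no more than one-shot identification with a halting oracle [20].

Baliga, Case and Jain [3], building on Motoki [18], asked how much a small *core* of well-chosen examples can restore. In their *open* model the learner receives all positive data and a negative core, and it must succeed whatever further true negative data accompany the core. This requirement restricts coding tricks; it resembles the collusion-freeness condition of [14, 16]. They showed that cores of unbounded finite size are as good as an informant.

We ask their question for data that may err in both directions. *How many reliable examples are needed to make an unreliable source as good as an informant?* Related approaches attach one bit to every sentence [7] or supply counterexamples to the learner's conjectures [15]. Small verified samples have also been combined with untrusted data in statistical learning [8]. Our cores are fixed before learning starts, and their size is bounded independently of the class.

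In Section 3 we prove that two examples suffice for every indexed family, provided that the data about each individual string are eventually correct. No rate of convergence is assumed. The proof replaces identification by enumeration with a sequence of conjectures whose wrong members are all refuted by the same two facts. The result extends to all r.e. languages under behaviorally correct identification with finitely many anomalies.

In Section 4 we classify the sources described in the abstract. Bounded cores suffice for all countable classes exactly when the membership of a single string can be decided in the limit. A positive example is then needed exactly when membership cannot be verified by tests of power one, and a negative example exactly when non-membership cannot. Repeated numerical ratings of strings already exhibit all four values.

In Section 5 we return to the open problems of [3, Section 6]. One additional negative example converts explanatory learning with finitely many anomalies into exact behaviorally correct learning, and this example cannot in general be saved. This answers their Problems (d) and (c) affirmatively. Problem (a) has a negative answer. Problem (b) is a special case of the results of Section 3. Section 6 lists some remaining questions.

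## 2 Preliminaries

### 2.1 Notation

We follow [19] for recursion theory. $N$ is the set of natural numbers. $W_i$ is the r.e. set with grammar $i$, and $W_i^s$ is its finite part enumerated within $s$ steps. $K$ is the halting set. The pairing function satisfies $\langle x,y\rangle\ge y$, and $\max(\emptyset)=0$.

A *language* is a subset of $N$, identified with its characteristic function. Its complement is $\bar L$. For $a\in N$, $L=^aL'$ means that $L\,\Delta\,L'$ has at most $a$ elements, and $L=^*L'$ means that it is finite. We regard $*$ as larger than every number. An *indexed family* is a uniformly computable sequence of languages. $\mathcal F$ is the class of all finite and all cofinite languages.

For a sequence $\lambda$, $\lambda[n]$ is its initial segment of length $n$. Machines compute total functions.

### 2.2 Identification Paradigms

**Definition 1** An *example* is a pair $(x,v)$ of numbers. It is *true of* a function $g$ if $g(x)=v$. For languages, $(x,1)$ is *positive* and $(x,0)$ is *negative*. A *list* is a sequence of examples and pauses $\#$, infinite unless stated otherwise. $\mathrm{Pos}(\lambda)$ and $\mathrm{Neg}(\lambda)$ are the sets of arguments of its positive and negative examples.

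**Definition 2** [3] Let $k\in N$ and $a\in N\cup\{*\}$.

(a) $\mathbf M$ $\mathbf{NegO}^k\mathbf{TxtEx}^a$-*identifies* an r.e. language $L$ if there is a set $S\subseteq\bar L$ of at most $k$ elements with the following property. On every list $\lambda$ with $\mathrm{Pos}(\lambda)=L$ and $S\subseteq\mathrm{Neg}(\lambda)\subseteq\bar L$, the outputs $\mathbf M(\lambda[n])$ converge to some $i$ with $W_i=^aL$.

(b) $\mathbf{NegO}^k\mathbf{TxtBc}^a$-*identification* instead requires $W_{\mathbf M(\lambda[n])}=^aL$ for all but finitely many $n$.

**Definition 3** [3] A *text* for $L$ is an infinite sequence of numbers and pauses whose set of numbers, or *content*, is $L$. $\mathbf M$ $\mathbf{NegF}^k\mathbf{TxtEx}$-*identifies* $L$ if there is a set $S\subseteq\bar L$ of at most $k$ elements such that, on every text $T$ for $L$, the outputs $\mathbf M(T[n],S)$ converge to a grammar for $L$.

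The name of a criterion also denotes the collection of classes that a single machine identifies under it. We omit the superscript $a=0$ and the prefix $\mathbf{NegO}^0$.

### 2.3 Some Basic Results

The following facts are used only in Section 5.

**Theorem 4** *For all $k,b\in N$:*

(a) [3] $\mathbf{TxtBc}\not\subseteq\mathbf{NegO}^k\mathbf{TxtEx}^*$.

(b) [3] $\mathbf{NegO}^{k+1}\mathbf{TxtEx}\not\subseteq\mathbf{NegO}^k\mathbf{TxtBc}^b$.

(c) [3] $\mathbf{NegO}^k\mathbf{TxtEx}^{2b}\subseteq\mathbf{NegO}^k\mathbf{TxtBc}^b$.

(d) [5] $\mathbf{TxtEx}^{2b+1}\not\subseteq\mathbf{TxtBc}^b$.

(e) [3] $\mathbf{TxtEx}^1\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$.

## 3 Identification with Two Reliable Examples

### 3.1 Definitions

**Definition 5** An *approximation* to $g:N\to N$ is a sequence of finite tables $\alpha_n:\{x\mid x<n\}\to N$ such that, for each $x$, $\alpha_n(x)=g(x)$ for all but finitely many $n$.

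An approximation need not be computable, and its tables may forever be wrong in most of their entries.

**Definition 6** A *core* for $g$ is a finite set $C$ of examples true of $g$. A list *supports* $(g,C)$ if it contains every example in $C$ and only finitely many distinct examples false of $g$.

The learner is not told which entries of the list form the core. We allow finitely many false entries because Section 4 needs this extra strength.

### 3.2 Results

Intuitively, a learner that abandons its conjecture whenever the current table contradicts it may never converge. A learner that listens only to the list needs the core to refute all its earlier conjectures. We therefore arrange the conjectures so that two examples can do this.

**Theorem 7** *Let $h_0,h_1,\dots$ be a uniformly computable sequence of total functions. There are a machine $\mathbf M$ and, for each $g$ in the sequence, a core $C_g$ of at most two examples with the following property. For every approximation $(\alpha_n)$ to $g$ and every list $\lambda$ supporting $(g,C_g)$, the outputs $\mathbf M(\alpha_n,\lambda[n])$ converge to the least $i$ with $h_i=g$.*

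*If the $h_i$ are languages, then $C_g$ contains at most one positive and at most one negative example.*

PROOF. We first give a procedure that has exact access to $g$. It produces programs for total functions $f_1,f_2,\dots$, which need not belong to the given sequence. Let $f_1=h_0$ and go to stage 1.

Begin stage $t$

1. Search for the least $x_t$ such that $f_t(x_t)\ne g(x_t)$.
2. Search for the least $i_t$ such that $h_{i_t}$ agrees with $g$ at $x_1,\dots,x_t$.
3. For each $x$, put
$$A_t(x)=\{s\mid 1\le s\le t,\ f_s(x)=f_t(x)\},\qquad \mathrm{type}_t(x)=\big(A_t(x),\ \min\{f_t(x),1\}\big).$$
Say that $x$ is *revised* at stage $t$ if $\mathrm{type}_t(x)=\mathrm{type}_t(x_t)$. Produce a program for
$$f_{t+1}(x)=\begin{cases}h_{i_t}(x),&\text{if $x$ is revised at stage $t$;}\\ f_t(x),&\text{otherwise.}\end{cases}$$
4. Go to stage $t+1$.

End stage $t$

Thus a counterexample changes the conjecture only at points whose history looks like its own.

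**Claim 8** *If $g$ is in the sequence, then only finitely many functions $f_1,\dots,f_r$ are produced, and $f_r=g$.*

PROOF. Step 2 always succeeds, so it suffices to show that some stage does not end. Suppose that all stages end. The numbers $i_t$ are non-decreasing and are bounded by an index of $g$. Hence there are $t_0$ and $h$ such that $h_{i_t}=h$ for all $t\ge t_0$.

If $x$ is revised at a stage $t\ge t_0$, then $f_u(x)=h(x)$ for all $u>t$. For $u\ge t_0$, however,
$$f_u(x_u)\ne g(x_u)=h(x_u).$$
So $x_u$ is revised at none of the stages $t_0,\dots,u-1$. Consequently, for $t_0\le t\le u$,
$$f_t(x_u)=f_{t_0}(x_u)\quad\text{and}\quad A_t(x_u)=A_{t_0}(x_u)\cup\{t_0,\dots,t\}.\tag{1}$$

There are only finitely many types at stage $t_0$. Choose $t_0\le t<u$ with $\mathrm{type}_{t_0}(x_t)=\mathrm{type}_{t_0}(x_u)$. Applying (1) to both points gives $\mathrm{type}_t(x_t)=\mathrm{type}_t(x_u)$. Then $x_u$ is revised at stage $t$, a contradiction. ■ (Claim 8)

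**Claim 9** *There is a core $C_g$ of at most two examples such that each of $f_1,\dots,f_{r-1}$ contradicts one of them. For languages, no two examples in $C_g$ have the same label.*

PROOF. If $r=1$, take $C_g=\emptyset$. Otherwise let $x=x_{r-1}$ and
$$B=\{s\mid 1\le s<r,\ f_s(x)=g(x)\}.$$
The example $(x,g(x))$ refutes every $f_s$ with $s<r$ and $s\notin B$. If $B$ is empty, this example suffices.

Otherwise let $j=\max(B)$. Since $r-1\notin B$, we have $j+1<r$ and $j+1\notin B$. Thus $f_{j+1}(x)\ne f_j(x)$, so $x$ was revised at stage $j$. It follows that $A_j(x_j)=A_j(x)=B$. For every $s\in B$, therefore,
$$f_s(x_j)=f_j(x_j)\ne g(x_j).$$
Take $C_g=\{(x,g(x)),(x_j,g(x_j))\}$.

For languages, equality of types also gives $f_j(x_j)=f_j(x)=g(x)$. Hence $g(x_j)=1-g(x)$. ■ (Claim 9)

We now define $\mathbf M(\alpha_n,\lambda[n])$.

1. Run the procedure for $n$ steps, answering its questions about $g$ from $\alpha_n$. Stop early if it asks about an argument outside the table. Let $f'_1,\dots,f'_p$ be the functions produced. They are total whatever answers were given.
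2. Retain those examples $(x,v)$ of $\lambda[n]$ for which $x<n$ and $\alpha_n(x)=v$.
3. Find the least $s\le p$ such that $f'_s$ agrees with all retained examples.
4. Output the least $i\le n$ such that $h_i$ and $f'_s$ agree below $n$.

If $s$ or $i$ does not exist, output 0.

The true run produces $f_1,\dots,f_r$ after finitely many steps and questions. So, for all large $n$, we have $p\ge r$ and $f'_s=f_s$ for $s\le r$. Also, for all large $n$, the retained examples include $C_g$ and are all true of $g$, since each of the finitely many false examples is eventually discarded for good.

By the two claims, step 3 then selects $s=r$. The spurious functions $f'_{r+1},\dots,f'_p$ have no effect. Since $f_r=g$, step 4 converges to the least index of $g$. ■ (Theorem 7)

**Remark 10** The proof relativizes. For an arbitrary sequence of total functions it gives a learner that is computable relative to that sequence. The cores depend only on the sequence and the target.

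**Theorem 11** *There are a machine $\mathbf M$ and, for each r.e. language $L$, a core $C_L$ of at most one positive and one negative example with the following property. For every approximation $(\alpha_n)$ to $L$ and every list $\lambda$ supporting $(L,C_L)$, we have $W_{\mathbf M(\alpha_n,\lambda[n])}=^*L$ for all but finitely many $n$.*

PROOF. The sequence $W_0,W_1,\dots$ is uniformly computable in $K$. Let $G$ be the total $K$-computable learner given by Remark 10, and use its cores. By the limit lemma, $G(d)=\lim_s m(d,s)$ for some computable $m$.

We use the device of [3] and of Harrington's theorem in [6]. Let $\mathbf M(d)$ be a grammar for $\bigcup_s W^s_{m(d,s)}$. This set is $W_{G(d)}$ together with finitely many further elements. Since $G$ converges to a grammar for $L$, the theorem follows. ■

**Remark 12** In a *noisy informant* [20], each true example occurs infinitely often and each false example finitely often. The most recent labels form an approximation, so both theorems apply.

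A text also gives an approximation, and it supplies the positive member of the core by itself. In this case Theorem 11 says that the class of all r.e. languages is in $\mathbf{NegO}^1\mathbf{TxtBc}^*$, which is the affirmative answer to Problem (b) of [3]. The text case is the easier one, since its errors are one-sided. The construction above is designed for errors in both directions.

## 4 Identification from General Sources

### 4.1 Definitions

In this section learners and other procedures need only be measurable. They may use a private random seed, uniform on $[0,1]$.

**Definition 13** A *report* is an infinite sequence of integers. A *source* is a pair $\Sigma=(\mathcal P_0,\mathcal P_1)$ of nonempty sets of probability laws on reports. A $\Sigma$-*presentation* of $L$ is a family $(Y_x)_{x\in N}$ of random reports such that the law of $Y_x$ lies in $\mathcal P_{L(x)}$. The reports need not be independent.

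Intuitively, $Y_x$ is everything the source will ever say about $x$. Adversarial sources are obtained by using point masses.

At time $n$ a learner sees $Y_x[n]$ for $x<n$, together with $n$ entries of a list, and it names a member of the class to be learned.

**Definition 14** A learner *identifies* a countable class $\mathcal L$ *from* $\Sigma$ *with cores* $(C_L)_{L\in\mathcal L}$ if the following holds for each $L\in\mathcal L$. For every $\Sigma$-presentation of $L$ and every list of examples true of $L$ that includes $C_L$, with probability one the learner names $L$ at all but finitely many times.

$\kappa(\Sigma)$ is the least $k$ such that every countable class can be identified from $\Sigma$ with cores of size at most $k$. If there is no such $k$, then $\kappa(\Sigma)=\infty$.

The next two notions concern a single report. The first follows Dembo and Peres [11]. The second asks for tests of power one [9]; compare also [12].

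**Definition 15**

(a) $\Sigma$ is *discernible* if there is a procedure, called a *decider*, that reads a report and outputs bits converging almost surely to $v$ under every law in $\mathcal P_v$, for $v=0,1$.

(b) The label $v$ is *verifiable* if, for each $\varepsilon>0$, there is a procedure, called a *test of level* $\varepsilon$, that reads a report, halts almost surely under every law in $\mathcal P_v$, and halts with probability at most $\varepsilon$ under every law in $\mathcal P_{1-v}$.

### 4.2 Results

**Theorem 16** *Let $\Sigma$ be a source. For $v=0,1$, let $k_v=0$ if $v$ is verifiable, and let $k_v=1$ otherwise.*

(a) *If $\Sigma$ is discernible, every countable class can be identified from $\Sigma$ with cores of at most $k_1$ positive and $k_0$ negative examples.*

(b) *Whenever $\mathcal F$ is identified from $\Sigma$, some core contains at least $k_1$ positive and at least $k_0$ negative examples.*

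(c) *If $\Sigma$ is not discernible, $\mathcal F$ cannot be identified from $\Sigma$ with cores of bounded size.*

*Hence $\kappa(\Sigma)=k_0+k_1$ if $\Sigma$ is discernible, and $\kappa(\Sigma)=\infty$ otherwise.*

PROOF. (a) Let $\alpha_n(x)$ be the output of the decider on $Y_x[n]$. There are countably many $x$, so almost surely $(\alpha_n)$ is an approximation to the target $L$.

For each verifiable $v$ and each $x$, run a test for $v$ of level $2^{-x}$ on $Y_x$. If it halts, insert $(x,v)$ into the list. Almost surely every true example with label $v$ is inserted. By the Borel–Cantelli lemma, almost surely only finitely many false examples are inserted.

Apply the learner of Remark 10 to $(\alpha_n)$ and the enlarged list. Any core example with a verifiable label is now supplied automatically, so it can be dropped from the core.

(b) Suppose $\mathbf M$ identifies $\mathcal F$ with cores $(C_L)$. We need a probabilistic form of the locking argument of [4].

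**Claim 17** *Suppose $v$ is not verifiable, and let $L\in\mathcal F$. There is an $m$ with the following property. Let $L'\in\mathcal F$ be such that $D=L\,\Delta\,L'$ is nonempty, $\min(D)\ge m$, and $L'(x)=v$ for all $x\in D$. Then $C_{L'}$ contains $(x,v)$ for some $x\in D$.*

PROOF. Since $v$ is not verifiable, there is an $\varepsilon>0$ such that every procedure halting almost surely under all laws in $\mathcal P_v$ halts with probability greater than $\varepsilon$ under some law in $\mathcal P_{1-v}$. Fix laws $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_1$.

Suppose no $m$ works. We construct numbers $m_0<m_1<\cdots$, the joint law of $(Y_x)_{x<m_s}$, and finite lists $\lambda_s$ of length $m_s$. The examples in $\lambda_s$ will be true of $L$ and will have arguments below $m_s$.

Choose $m_0$ larger than the size of $C_L$ and all its arguments. Let $\lambda_0$ list $C_L$, padded with pauses. For $x<m_0$, let the $Y_x$ be independent with laws $P_{L(x)}$.

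At stage $s$, take $L'$ and $D$ violating the claim for $m=m_s$. Both $\lambda_s$ and $C_{L'}$ are true of both $L$ and $L'$. Let $\lambda'$ consist of $\lambda_s$, then $C_{L'}$, then pauses. Consider the following procedure, whose input is a report $y$.

1. Using the seed, generate $(Y_x)_{x<m_s}$ according to the law already fixed.
2. Put $Y_x=y$ for $x\in D$. Generate the remaining reports independently, with laws $P_{L(x)}$.
3. Run $\mathbf M$ on these reports and $\lambda'$. Halt when it names $L'$ at a time after $m_s$.

If the law of $y$ is in $\mathcal P_v$, the reports form a presentation of $L'$, and the procedure halts almost surely. So there are $Q\in\mathcal P_{1-v}$ and $m_{s+1}$ such that, when $y$ has law $Q$, the procedure halts by time $m_{s+1}$ with probability greater than $\varepsilon$. Take $m_{s+1}$ larger than $m_s+\mathrm{card}(C_{L'})$ and all arguments in $C_{L'}$.

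When $y$ has law $Q$, the reports form a presentation of $L$. Fix the resulting joint law of $(Y_x)_{x<m_{s+1}}$, and put $\lambda_{s+1}=\lambda'[m_{s+1}]$. This ends stage $s$.

Each stage adds a block of reports independent of the earlier ones. The product of these blocks is a presentation of $L$, and $\bigcup_s\lambda_s$ is a list of true examples including $C_L$. The outputs of $\mathbf M$ up to time $m_{s+1}$ depend only on its seed and on what was fixed by the end of stage $s$.

Thus, for every $s$, the probability of a wrong output after time $m_s$ exceeds $\varepsilon$. These events decrease with $s$, so there are infinitely many wrong outputs with probability at least $\varepsilon$. This is a contradiction. ■ (Claim 17)

If $k_1=1$, apply the claim with $v=1$, $L=\emptyset$ and $L'=\{m\}$ to find a positive core example. If $k_0=1$, apply it with $v=0$, $L=N$ and $L'=N-\{m\}$ to find a negative one.

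Suppose that $k_0=k_1=1$. Take $m$ for $L=\emptyset$ and $v=1$. Let $L_1=\{x\mid x\ge m\}$, and take $m'\ge m$ for $L_1$ and $v=0$. Both instances of the claim apply to $L_1-\{m'\}$. Its core therefore contains a positive and a negative example.

(c) Suppose $\mathbf M$ identifies $\mathcal F$ with cores of size at most $k$. We use the edge count familiar from non-clashing teaching [16]. Fix $d>2k$ and consider the subsets of $\{0,\dots,d-1\}$. They form $d2^{d-1}$ pairs $L$, $L\cup\{x\}$ with $x\notin L$. For at most $k2^d$ of these pairs does either core mention $x$.

Choose a pair for which neither core does. The union of the two cores is then true of both languages. Given a report $y$, use it as $Y_x$ and generate the other reports from the seed, with fixed laws appropriate to $L$. Run $\mathbf M$ with a list of the two cores, and output 1 exactly when $\mathbf M$ names $L\cup\{x\}$. This is a decider, so $\Sigma$ is discernible. ■ (Theorem 16)

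For an indexed family, the learner in (a) is computable whenever the decider is computable and the tests of level $2^{-x}$ are computable uniformly in $x$. Dependence between reports was used only to force both labels into the *same* core in (b).

**Proposition 18** *The following sources have the indicated values of $\kappa$. In rows 4–7 a report consists of independent, identically distributed ratings with finite mean $\mu$. Their distribution is unknown and may vary with the string.*

| | Reports | Members | Non-members | $\kappa$ |
|---|---|---|---|---|
| 1 | bits (informant) | $111\cdots$ | $000\cdots$ | 0 |
| 2 | bits (text) | $0^j111\cdots$, any $j$ | $000\cdots$ | 1 |
| 3 | bits (noisy informant) | eventually 1 | eventually 0 | 2 |
| 4 | ratings $\pm1$ | $\mu>0$ | $\mu<0$ | 0 |
| 5 | ratings $\pm1$ | $\mu>0$ | $\mu\le0$ | 1 |
| 6 | integer ratings | $\mu>0$ | $\mu<0$ | 2 |
| 7 | integer ratings | $\mu>0$ | $\mu\le0$ | $\infty$ |

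PROOF. Suppose that some law in $\mathcal P_v$ can be approximated by laws in $\mathcal P_{1-v}$, in total variation, on each finite initial segment. Then $v$ is not verifiable. Indeed, a test for $v$ halts within some fixed time with probability above $2/3$ under that law, and hence with probability above $1/3$ under a close approximation.

This applies to $v=0$ in rows 2 and 5, and to both labels in rows 3 and 6. In row 5, use the fair coin. In row 6, move a small mass to a distant integer to reverse the sign of the mean, as in [2].

The required deciders and tests for rows 1–3 are immediate. For the other rows, let $S_n$ be the sum of the first $n$ ratings. In row 6 the sign of $S_n$ gives a decider, by the strong law of large numbers.

For ratings $\pm1$ with $\mu\le0$, Hoeffding's inequality bounds $\Pr(S_n>n^{2/3})$ by $\exp(-n^{1/3}/2)$, which is summable. If $\mu>0$, then almost surely $S_n>n^{2/3}$ for all large $n$. This inequality therefore gives a decider in rows 4 and 5. Halting at its first occurrence after a sufficiently late time gives a test for the label 1 of any prescribed level. In row 4 the label 0 is verifiable by symmetry.

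It remains to show that row 7 is not discernible. This phenomenon is due to [11]; we include a proof for integer ratings. Suppose a decider exists. The integer distributions of mean zero form a complete metric space under the norm $\|P\|=\sum_j(1+|j|)|P(j)|$. Let $F_n$ be the set of those under which, at each time $t\ge n$, the decider outputs 0 with probability at least $2/3$. The $F_n$ are closed and cover the space. By Baire's theorem, some $F_n$ contains a ball around some $P$.

Let $u_j$ be the point mass at $j$. For $0<\delta<1$ and $j\ge1$, put
$$Q=(1-\delta)P+\delta u_1,\qquad Q_j=\frac{jQ+\delta u_{-j}}{j+\delta}.$$
Each $Q_j$ has mean zero, and $\|Q_j-P\|=O(\delta)$ uniformly in $j$. For small $\delta$, all $Q_j$ thus lie in $F_n$. They converge to $Q$ in total variation. So under $Q$ the decider outputs 0 with probability at least $2/3$ at every time $t\ge n$, although $Q$ has mean $\delta>0$. This is a contradiction. The table now follows from Theorem 16. ■

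## 5 Anomalies and Negative Information

We return to computable learners receiving all positive data. It was shown in [3] that $\mathbf{TxtEx}^*\subseteq\mathbf{NegO}^1\mathbf{TxtBc}$, by supplying the largest non-member generated by the learner's final grammar. If the learner already uses open negative information, its final grammar may vary with the list, and that argument no longer applies.

We show that one example, depending only on the language, repairs all its almost correct grammars. The descending chain in the proof is akin to the chain of critical languages of Kleinberg and Mullainathan [17].

**Lemma 19** *There are a computable function $R$ and, for each r.e. $L$, a set $Z_L\subseteq\bar L$ of at most one element with the following property. If $W_e=^*L$, $\mathrm{Pos}(\lambda)=L$ and $Z_L\subseteq\mathrm{Neg}(\lambda)\subseteq\bar L$, then $W_{R(e,\lambda[n])}=L$ for all but finitely many $n$.*

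PROOF. Let
$$U_c=\bigcap\{W_u\mid u\le c,\ L\subseteq W_u\},$$
where the empty intersection is $N$. These sets decrease and eventually equal $L$. If $U_0=L$, put $Z_L=\emptyset$. Otherwise take the largest $c$ with $U_c\ne L$, and let $Z_L$ consist of one element of $U_c-L$. In either case, for all $u$ and $c$,
$$[\,u\le c,\quad L\subseteq W_u,\quad W_u\cap Z_L=\emptyset\,]\ \Rightarrow\ U_c=L.\tag{2}$$

By the s-m-n theorem there is a computable $\gamma(e,x)$, non-decreasing in $x$, such that every set agreeing with $W_e$ above $x$ has a grammar at most $\gamma(e,x)$.

Given $e$ and a finite list $\sigma$ of length $n$, put $P=\mathrm{Pos}(\sigma)$ and $w=\max(\mathrm{Neg}(\sigma)\cap W_e^n)$. Define
$$m_u=\min\big((P-W_u^n)\cup\{n\}\big),\qquad V_u=W_u\cup\{y\mid y\ge m_u\},\qquad I_x=\bigcap_{u\le\gamma(e,x)}V_u.$$
Let $J_x=N$ if $x\in W_e$, and let $J_x=I_x$ otherwise. These sets are uniformly r.e.: to enumerate $J_x$, enumerate $I_x$, and enumerate everything once $x$ appears in $W_e$. Let $R(e,\sigma)$ be a grammar for
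$$P\cup\Big(W_e\cap I_w\cap\bigcap_{x\in P}J_x\Big).\tag{3}$$

Now let $e$, $L$ and $\lambda$ be as in the statement. Put
$$x^*=\max\big((L-W_e)\cup(\mathrm{Neg}(\lambda)\cap W_e)\big),\qquad c=\gamma(e,x^*).$$
The maximum exists because $W_e=^*L$. The set $(W_e\cup L)-\mathrm{Neg}(\lambda)$ contains $L$, avoids $Z_L$, and agrees with $W_e$ above $x^*$. By (2), $U_c=L$.

For large $n$ and $\sigma=\lambda[n]$, we have $L-W_e\subseteq P$ and $w=\max(\mathrm{Neg}(\lambda)\cap W_e)$. Since the $I_x$ decrease with $x$, the set (3) is then
$$P\cup\Big(W_e\cap\bigcap_{u\le c}V_u\Big).\tag{4}$$

Consider $u\le c$. If $L\subseteq W_u$, then $L\subseteq V_u$, and $m_u$ tends to infinity with $n$. Otherwise $m_u$ is eventually $\min(L-W_u)$, and again $L\subseteq V_u$. So (4) eventually contains $L$.

Finally, each of the finitely many $y\in W_e-L$ lies outside some $W_u\supseteq L$ with $u\le c$, because $U_c=L$. Such a $y$ eventually lies outside $V_u$. Hence (4) eventually equals $L$. ■

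**Theorem 20** *For all $k\in N$, $\mathbf{NegO}^k\mathbf{TxtEx}^*\subsetneq\mathbf{NegO}^{k+1}\mathbf{TxtBc}$.*

PROOF. Given $\mathbf M$, output $R(\mathbf M(\sigma),\sigma)$ on input $\sigma$, and add $Z_L$ to the core of $L$. Lemma 19 gives the inclusion. It is proper by Theorem 4(a). ■

This answers Problem (d) of [3]. The next theorem answers Problem (c).

**Theorem 21** *For all $k\ge1$ and $b\in N$, $\mathbf{NegO}^k\mathbf{TxtEx}^{2b+1}\not\subseteq\mathbf{NegO}^k\mathbf{TxtBc}^b$.*

PROOF. We combine the blocks used for the hierarchy theorems of [3] with an argument of [5]. Partition $N$ computably into *tags* $t_0,t_1,\dots$, an infinite set $G$, and *blocks* $B_0,B_1,\dots$ of size $k$. Let $\mathcal L$ consist of the r.e. languages $L$ that contain exactly one tag $t_e$ and satisfy one of the following conditions.

(I) $L$ meets every block, and $W_e=L$.

(II) Exactly one block $B_y$ is disjoint from $L$, and $W_y=^{2b+1}L$.

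A machine can output $y$ once it has seen all of $B_y$ as negative data, and otherwise output the index of the tag it has seen. With core $\emptyset$ in case (I) and $B_y$ in case (II), this shows that $\mathcal L\in\mathbf{NegO}^k\mathbf{TxtEx}^{2b+1}$.

Suppose $\mathbf M$ $\mathbf{NegO}^k\mathbf{TxtBc}^b$-identifies $\mathcal L$. By the recursion theorem there is an $e$ such that $W_e=\bigcup_s\mathrm{Pos}(\sigma_s)$ for the finite lists $\sigma_s$ defined below. Call a finite list $\sigma$ *admissible* if $\mathrm{Pos}(\sigma)\cap\mathrm{Neg}(\sigma)=\emptyset$, the only tag in $\mathrm{Pos}(\sigma)$ is $t_e$, and $\mathrm{Neg}(\sigma)$ includes no block. Let $\sigma_0$ consist of $(t_e,1)$.

Begin stage $s$

1. Search for an admissible $\tau\supseteq\sigma_s$ and $b+1$ elements of $G\cap W_{\mathbf M(\tau)}$ that are not mentioned in $\tau$.
2. Append these elements to $\tau$ as negative examples.
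3. If the number $s$ is still unmentioned, append it, as negative if it is a tag and as positive otherwise. Call the result $\sigma_{s+1}$, and go to stage $s+1$.

End stage $s$

Every $\sigma_s$ is admissible.

*Case 1: Every stage ends.* Then $W_e$ satisfies (I), and $\bigcup_s\sigma_s$ lists exactly the examples true of $W_e$. On this list $\mathbf M$ infinitely often outputs a grammar with more than $b$ errors. This contradicts identification, whatever the core.

*Case 2: Stage $s$ does not end.* Then $G\cap W_{\mathbf M(\tau)}$ is finite for every admissible $\tau\supseteq\sigma_s$. The recursion theorem supplies arbitrarily large $y$ with
$$W_y=N-\big(\mathrm{Neg}(\sigma_s)\cup B_y\cup\{t_i\mid i\ne e\}\big).$$
Choose one for which no element of $B_y$ is mentioned in $\sigma_s$.

Let $F$ be any set of at most $2b+1$ elements of $G$ not mentioned in $\sigma_s$. Then $W_y-F$ satisfies (II). Let $S$ be its core. Extend $\sigma_s$ to a list with positive part $W_y-F$ and negative part $\mathrm{Neg}(\sigma_s)\cup S$.

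If this negative part included no block, all segments extending $\sigma_s$ would be admissible. Then $\mathbf M$ would fail, since $W_y-F$ contains almost all of $G$. So the negative part includes a block, which must be $B_y$. As $B_y$ is unmentioned in $\sigma_s$ and $\mathrm{card}(S)\le k$, we get $S=B_y$. Thus all the languages $W_y-F$ have the same core.

There is a finite list $\rho$ with $\mathrm{Pos}(\rho)\subseteq W_y$ and $\mathrm{Neg}(\rho)=B_y$ such that $W_{\mathbf M(\rho')}=^bW_y$ whenever $\rho'$ extends $\rho$ by positive examples of $W_y$ and pauses. Otherwise we could alternately force a bad conjecture and append the next element of $W_y$, as in [4], and defeat $\mathbf M$ on $W_y$.

Choose $F$ as above, of size $2b+1$ and disjoint from $\mathrm{Pos}(\rho)$. Continue $\rho$ with all positive examples of $W_y-F$. Some conjecture then differs in at most $b$ places from each of $W_y$ and $W_y-F$, which is impossible. ■

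Theorems 20 and 21, together with Theorem 4(b)–(d), give the exact exchange rate.

**Corollary 22** *For $k,m,b\in N$ and $a\in N\cup\{*\}$,*
$$\mathbf{NegO}^k\mathbf{TxtEx}^a\subseteq\mathbf{NegO}^m\mathbf{TxtBc}^b\iff m>k\ \text{ or }\ [\,m=k\text{ and }a\le2b\,].$$

Problem (a) of [3] asks whether Theorem 4(e) extends to two or more anomalies. It does not.

**Theorem 23** $\mathbf{TxtEx}^2\not\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$.

PROOF. Let $\mathcal L$ be the class of r.e. languages $L\ne N$ with $W_{\min(\bar L)}=^2L$. Conjecturing the least number not yet seen shows that $\mathcal L\in\mathbf{TxtEx}^2$. Suppose $\mathbf M$ $\mathbf{NegF}^1\mathbf{TxtEx}$-identifies $\mathcal L$.

For each $e$ we describe a procedure that asks the oracle $K$ whether certain effective searches succeed. It maintains a finite sequence $\sigma$ of numbers and pauses, a finite set $H$, and a queue of possible cores. Initially $\sigma$ is empty, $H=\{e\}$, and the queue is $(\emptyset,\{e\})$.

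The *record* of the run consists of the answers received so far, together with the exact running time of each search for which the answer was yes. Stages are executed as long as the queue is nonempty.

Begin stage

1. Append to $\sigma$ the least number outside $H\cup\mathrm{content}(\sigma)$. Remove the first set $S$ from the queue.
2. Ask whether some $\tau\supseteq\sigma$ satisfies $\mathrm{content}(\tau)\cap H=\emptyset$ and $\mathbf M(\tau,S)\ne\mathbf M(\sigma,S)$. If so, replace $\sigma$ by the first such $\tau$ found, put $S$ at the end of the queue, and end the stage.
3. Otherwise $S$ is *retired*. Let $d$ be the code of the current record, and create the number
$$y=\big\langle d,\ 1+\max(H\cup\mathrm{content}(\sigma))\big\rangle.$$
4. Ask whether $y\in W_{\mathbf M(\sigma,S)}$. If so, add $y$ to $H$ and put $\{y\}$ at the end of the queue. If not, append $y$ to $\sigma$.

End stage

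Let $X_e$ be the set of numbers created in step 3. As in the standard construction of retraceable sets [10], $X_e$ is co-r.e. uniformly in $e$. To see this, given $y$, decode a purported record and replay the run, checking each answer yes against its recorded running time. It is decidable whether the replay exhausts the record on reaching step 3 and creates $y$ there. If it does, then $y\in X_e$ exactly when all the recorded answers no are correct.

By the recursion theorem, fix $e$ with $W_e=N-(\{e\}\cup X_e)$. Let $L$ be the set of numbers that never belong to $H$. Every number created in step 3 exceeds all of $H\cup\mathrm{content}(\sigma)$. Hence $\min(\bar L)=e$, and $\mathrm{content}(\sigma)\subseteq L$ throughout the run.

The sets $L$ and $W_e$ differ exactly at the numbers receiving the answer no in step 4. Each such stage shortens the queue by one, and no stage lengthens it. So $L=^2W_e$, and therefore $L\in\mathcal L$.

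If the run is infinite, step 1 ensures that the union of the sequences $\sigma$ is a text $T$ for $L$. If it is finite, let $T$ be any text for $L$ extending the last $\sigma$. Every $S\subseteq\bar L$ of size at most one is in the queue at some time.

*Case 1: $S$ is never retired.* Then $S$ reaches the front of the queue infinitely often, and the outputs $\mathbf M(T[n],S)$ do not converge.

*Case 2: $S$ is retired.* Let $\sigma$ and $y$ be as in step 3 of that stage. The answer in step 2 implies that $\mathbf M(T[n],S)$ converges to $\mathbf M(\sigma,S)$. By step 4, this grammar generates $y$ exactly when $y\notin L$.

Thus no core works for $L$, a contradiction. ■

## 6 Open Problems

(a) The proof of Claim 8 counts types, of which there may be exponentially many. Can two examples refute all the wrong members of a sequence of conjectures that reaches $h_i$ in polynomially many stages, as a function of $i$?

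(b) Which discernible sources require two examples in the same core when reports on different strings must be independent?

(c) The cores of Theorem 7 are computable in the limit from an index of the target. For which natural families can two-example cores be computed, and used, in polynomial time?
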